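# A Short Proof of the A Posteriori Error Bound for Joint Matrix Triangularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Colombo and Vlassis bounded, to first order, the distance between an approximate joint triangularizer of noisy matrices and an exact joint triangularizer of their noise-free versions. Their proof linearizes at the unknown exact triangularizer and then makes a second approximation to return to observable quantities. We linearize at the computed triangularizer instead. The second approximation is then unnecessary, and the bound is one application of Taylor's inequality. The hypotheses and the leading term are unchanged, and the previously unspecified remainder gets an explicit, observable coefficient. We also reduce the proof of the accompanying eigengap estimate to one chain of inequalities.

## 1 Introduction

Several methods for tensor decomposition and latent variable estimation recover the common eigenstructure of a family of matrices by bringing all of them close to triangular form [2, 3]. In the standard model, the ground-truth matrices and their observed versions are

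$$M_n = V\,\mathrm{diag}(\Lambda_{n1},\dots,\Lambda_{nd})\,V^{-1}, \qquad \hat M_n = M_n+\sigma R_n, \qquad \|R_n\|\le 1, \tag{1}$$

for $n=1,\dots,N$. These matrices are real and $d\times d$ with $d\ge2$, the norm is the Frobenius norm, and $\sigma>0$ is the noise level.

Write $\mathrm{low}(B)$ for the strictly lower triangular part of $B$. An *exact joint triangularizer* is an orthogonal matrix $U_\circ$ with $\mathrm{low}(U_\circ^\top M_nU_\circ)=0$ for all $n$. In practice one computes an orthogonal $U$ by trying to minimize

$$\mathcal L(U)=\frac1N\sum_{n=1}^N\|\mathrm{low}(U^\top\hat M_nU)\|^2. \tag{2}$$

Since this problem is nonconvex, one wants an error bound that applies to whatever $U$ the algorithm returns.

Such a bound is the main result of Colombo and Vlassis [4, Theorem 1]. An earlier variant, based on a linear combination of the matrices, is [3, Theorem 3]. Both follow the single-matrix perturbation analysis of Konstantinov, Petkov and Christov [5], and both expand around $U_\circ$. The resulting linear term involves the unknown $U_\circ$, so it must be approximated again before it can enter an a posteriori bound. We know of no other proof of the theorem.

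**Contributions** We prove the bound of [4] with one approximation instead of two (Theorem 1). The point is that the observable operator in the bound describes exactly the derivative of the residual at $U$, so $U$ is the natural place to expand. Orthogonal conjugation preserves norms, and hence the same step also gives an explicit remainder, valid at every distance. In the Appendix we prove the eigengap estimate [4, Theorem 2] without its Kronecker factorizations.

The tools are classical. Linearizing at the computed point is the basic step of Newton-type methods, including those for the joint [2] and the ordinary [1] Schur decomposition. A single-matrix analogue of the minimum in (7) below appears in [1]. Bounding an error by a residual through a derivative is standard in a posteriori analysis [7]. Our contribution is the shorter route from these tools to the results of [4].

**Notation** Bold letters denote $N$-tuples of matrices, with the Euclidean norm $\|\mathbf B\|^2=\frac1N\sum_n\|B_n\|^2$. Multiplication by a matrix, the commutator $[X,B]=XB-BX$, and the projection $\mathrm{low}$ act on each member of a tuple. In particular,

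$$\|\hat{\mathbf M}-\mathbf M\|\le\sigma,\qquad \|\mathrm{low}(\mathbf B)\|\le\|\mathbf B\|,\qquad \|[X,\mathbf B]\|\le2\|X\|\,\|\mathbf B\|.$$

The identity matrix is $1$, and $\kappa$ is the spectral condition number. To state the bound in its original form, we also need columnwise vectorization $\mathrm{vec}$, the binary matrix $P$ for which $P\,\mathrm{vec}(B)$ lists the strictly lower entries of $B$, and the matrix $\mathrm{Skew}$ defined by $\mathrm{Skew}\,\mathrm{vec}(B)=\mathrm{vec}(B-B^\top)$.

## 2 Perturbation of joint triangularizers

Fix any orthogonal $U$. The orthogonal factor in a QR factorization of $V$ is an exact joint triangularizer, and it remains one if a column changes sign. So there are exact joint triangularizers with $\det U_\circ=\det U$. Every orthogonal matrix of determinant one is the exponential of a skew-symmetric matrix. For each such $U_\circ$ we can therefore write

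$$U=U_\circ e^{\alpha X},\qquad X=-X^\top,\qquad \|X\|=1,\qquad\alpha\ge0. \tag{3}$$

As in [4], the error is measured by $\alpha$. We allow $\alpha=0$ to include the case $U=U_\circ$.

**Theorem 1.** *Assume* (1), *let $U$ be orthogonal, and set $A_n=U^\top\hat M_nU$ and*

$$\hat T_n=P\,(1\otimes A_n-A_n^\top\otimes1)\,\mathrm{Skew}\,P^\top,\qquad \hat\tau=\frac1{2N}\sum_{n=1}^N\hat T_n^\top\hat T_n,\qquad \gamma=\sqrt{\lambda_{\min}(\hat\tau)}. \tag{4}$$

*For every exact joint triangularizer $U_\circ$ and every representation* (3),

$$\gamma\,\alpha\le\sqrt{\mathcal L(U)}+\sigma+2\|\hat{\mathbf M}\|\,\alpha^2. \tag{5}$$

*In particular, whenever the denominator is nonzero,*

$$\alpha\le\frac{\sqrt{\mathcal L(U)}+\sigma}{\sqrt{\lambda_{\min}(\hat\tau)}}+O(\alpha^2), \tag{6}$$

*with implied constant $2\|\hat{\mathbf M}\|/\gamma$.*

*Proof.* Read from right to left, $\hat T_n$ takes the strictly lower entries $y$ of a skew-symmetric matrix $Y$, rebuilds $Y$, forms $[A_n,Y]$, and lists its strictly lower entries. Since $\|Y\|^2=2\|y\|^2$, definition (4) says that

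$$\gamma=\min\big\{\|\mathrm{low}([Y,\mathbf A])\| \,:\, Y=-Y^\top,\ \|Y\|=1\big\}. \tag{7}$$

The curve $\mathbf A(t)=e^{tX}\mathbf Ae^{-tX}$ runs from $\mathbf A$ to $\mathbf A(\alpha)=U_\circ^\top\hat{\mathbf M}U_\circ$, which is within $\sigma$ of the upper triangular tuple $U_\circ^\top\mathbf MU_\circ$. Its initial velocity is $[X,\mathbf A]$, and its acceleration $[X,[X,\mathbf A(t)]]$ has norm at most $4\|\mathbf A(t)\|=4\|\hat{\mathbf M}\|$. Taylor's inequality gives

$$\|\mathbf A(\alpha)-\mathbf A-\alpha[X,\mathbf A]\|\le\tfrac12\alpha^2\max_t\|\mathbf A''(t)\|\le2\|\hat{\mathbf M}\|\,\alpha^2. \tag{8}$$

Taking strictly lower parts, we get

$$\gamma\alpha\le\|\mathrm{low}(\alpha[X,\mathbf A])\|\le\underbrace{\|\mathrm{low}(\mathbf A)\|}_{=\sqrt{\mathcal L(U)}}+\underbrace{\|\mathrm{low}(\mathbf A(\alpha))\|}_{\le\,\sigma}+2\|\hat{\mathbf M}\|\,\alpha^2. \qquad\square$$

Inequality (6) is the bound of [4]. It holds here for every admissible $U_\circ$, including the nearest one, which is the one used there. No smallness, eigengap, or optimality assumption is made. The two proofs share the interpretation of $\hat\tau$ and the final triangle inequality. Estimate (8) replaces both the expansion at $U_\circ$ and the subsequent exchange of $U_\circ$ for $U$ inside the commutator [4, eqs. (8) and (9)], together with their two unestimated error terms.

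Like the original, the bound is informative when $\alpha$ is small, and it does not by itself certify that $\alpha$ is small. The explicit remainder says how small is enough. If $\gamma>0$ and $\alpha\le\gamma/(4\|\hat{\mathbf M}\|)$, then (5) gives $\alpha\le2(\sqrt{\mathcal L(U)}+\sigma)/\gamma$.

The second result of [4] keeps $\gamma$ away from zero at low noise. It involves the joint eigengap

$$\Gamma=\min_{i>j}\frac1{2N}\sum_{n=1}^N(\Lambda_{ni}-\Lambda_{nj})^2,$$

which is positive exactly when the columns of $\Lambda$ are distinct.

**Theorem 2.** *Fix $\mathbf M$, and let the orthogonal matrix $U$ depend on $\sigma$ in such a way that $\mathcal L(U)\to0$ as $\sigma\to0$. Then*

$$\liminf_{\sigma\to0}\sqrt{\lambda_{\min}(\hat\tau)}\ \ge\ \frac{\sqrt\Gamma}{\kappa(V)^2}. \tag{9}$$

See the Appendix for the proof. The hypothesis on $U$ holds for global minimizers of (2), because $\mathcal L(U_\circ)\le\sigma^2$. It also holds whenever $U$ tends to an exact joint triangularizer, which is the situation treated in the proof in [4]. Some such hypothesis is necessary: for $N=1$ and $\hat M_1=M_1=\mathrm{diag}(1,-1)$, the rotation by $\pi/4$ has $\gamma=0$.

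## 3 An example

The remainder in (5) has the right size. Take $d=2$, $N=1$, $U=1$, $R_1=0$ and $\sigma=h^{-2}$, with

$$\hat M_1=M_1=\begin{pmatrix}1&h\\-\frac3{4h}&-1\end{pmatrix},\qquad h>0.$$

The eigenvalues are $\frac12$ and $-\frac12$, with eigenvectors $(1,-\frac1{2h})^\top$ and $(1,-\frac3{2h})^\top$. An orthogonal $2\times2$ matrix triangularizes $M_1$ exactly when its first column is an eigenvector. The nearest exact triangularizer therefore has $\alpha=\sqrt2\arctan\frac1{2h}$. We also have $\sqrt{\mathcal L(U)}=\frac3{4h}$, and $\gamma=\sqrt2$ by (7). As $h\to\infty$,

$$\gamma\alpha-\sqrt{\mathcal L(U)}-\sigma\sim\frac1{4h},\qquad \|\hat{\mathbf M}\|\,\alpha^2\sim\frac1{2h}.$$

So the remainder cannot be dropped, and the constant $2$ in (5) cannot be replaced by any number below $\frac12$, even for the nearest $U_\circ$.

## 4 Conclusions

The a posteriori bound of Colombo and Vlassis follows from Taylor's inequality along the rotation that leads from the computed triangularizer to an exact one. Its three terms are the residual at the start of this curve, the noise at its end, and a bound on its acceleration. This argument removes one of the two approximations in the original proof and determines the remainder up to an absolute constant factor.

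## A Proof of Theorem 2

We may assume $\Gamma>0$. By compactness, choose a sequence $\sigma\to0$ along which $\gamma$ tends to its lower limit and $U$ tends to an orthogonal matrix $U_\circ$. Since $\mathcal L(U)\to0$, the limit $\mathbf B=U_\circ^\top\mathbf MU_\circ$ of $\mathbf A$ is upper triangular. The minimum in (7) is continuous in $\mathbf A$. It therefore suffices to show that $\|\mathrm{low}([Y,\mathbf B])\|\ge\sqrt\Gamma/\kappa(V)^2$ for every skew-symmetric $Y$ of unit norm.

Write $\mathbf B=S\mathbf DS^{-1}$, where $D_n=\mathrm{diag}(\Lambda_{n1},\dots,\Lambda_{nd})$ and $S=U_\circ^\top V$, and put $\kappa=\kappa(S)=\kappa(V)$. Since $\Gamma>0$, some linear combination of the $B_n$ has distinct eigenvalues. Its eigenvectors are, up to scale, the columns of $S$. This combination is upper triangular, so the eigenvector for its $k$th diagonal entry is supported on the first $k$ coordinates. After reordering the columns of $V$ and $\Lambda$, which changes neither $\kappa$ nor $\Gamma$, the matrix $S$ is therefore upper triangular.

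Conjugation by $S^{\pm1}$ then preserves upper triangular matrices. As in [4, eq. (20)], this gives the equality in

$$\|\mathrm{low}(S^{\pm1}CS^{\mp1})\|=\|\mathrm{low}(S^{\pm1}\,\mathrm{low}(C)\,S^{\mp1})\|\le\kappa\,\|\mathrm{low}(C)\|, \tag{10}$$

for any matrix or tuple $C$. We use (10) twice, in the manner of the classical estimate for the separation of two matrices under similarity [6]. Put $Z=S^{-1}YS$. Then $[Z,\mathbf D]=S^{-1}[Y,\mathbf B]S$, and $[Z,D_n]$ has entries $(\Lambda_{nj}-\Lambda_{ni})Z_{ij}$. Hence

$$\sqrt\Gamma=\sqrt{2\Gamma}\,\|\mathrm{low}(Y)\|\le\kappa\sqrt{2\Gamma}\,\|\mathrm{low}(Z)\|\le\kappa\,\|\mathrm{low}([Z,\mathbf D])\|\le\kappa^2\,\|\mathrm{low}([Y,\mathbf B])\|. \qquad\square$$
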